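# A Short Proof of the Regret Bounds for Nonstochastic Contextual Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zierahn, Van der Hoeven, Cesa-Bianchi and Neu (2023) proved regret bounds of order $\sqrt T$ for combinatorial bandits with i.i.d. contexts and adversarial bilinear losses, under semi-bandit and full-bandit feedback. We give a short, self-contained proof of both bounds. It rests on a loss estimator read off one row of a random orthogonal projection, whose range, bias and second moment follow in a few lines from exchangeability. The argument uses no tensors, forced exploration, eigenvalue estimates or concentration inequalities, and it improves the bounds by a factor of order at least $\sqrt{m\ln T}$, where $m$ is the size of an action. The same regret decomposition, together with one martingale calculation, also proves both theorems for the original algorithms.

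## 1 INTRODUCTION

In a contextual combinatorial bandit, a learner repeatedly sees a context in $\mathbb R^d$ and selects at most $m$ of $K$ items, as when a list of recommendations is chosen for a user. Zierahn et al. (2023) studied the version in which the contexts are i.i.d. and an adversary chooses the losses. Their main results, Theorems 6 and 8 in their paper, state that suitable tunings of the algorithms CO$_2$-FTRL and Exp3-Tensor have regret

$$O\Big(\sqrt{mKT\ln(eK/m)\max\{d,\,m\kappa\ln T\}}\Big)\quad\text{with semi-bandit feedback,}\tag{1}$$

$$O\Big(m^{3/2}\sqrt{KT\ln(K)\max\{d,\,m\kappa\ln T\}}\Big)\quad\text{with full-bandit feedback.}\tag{2}$$

Here $\kappa=\sigma^2/\lambda_{\min}(\Sigma)$, where $\sigma$ bounds the norm of the contexts and $\Sigma$ is their second-moment matrix. Taking the trace of $\Sigma$ shows that $\kappa\ge d$.

The difficulty lies in estimating the losses. Both algorithms approximate an inverse second-moment matrix by the Matrix Geometric Resampling (MGR) method of Neu and Olkhovskaya (2020). Their analysis needs a second-moment bound for sums of products of random matrices, forced exploration to control eigenvalues, and, for (2), some twenty lemmas on fourth-order tensors.

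We replace these tools with one observation. Stack a query point, the observed feature vector and some simulated feature vectors as the rows of a matrix, and project onto its column space. Two entries of the projection give a bounded loss estimate that never overestimates in expectation. Its bias and second moment are both controlled by a diagonal entry, and symmetry bounds the average of that entry.

This gives regret at most $5\sqrt{mKdT\ln(eK/m)}$ with semi-bandit feedback, and $m$ times as much with full-bandit feedback. These bounds imply (1) and (2) and do not involve $\kappa$. The semi-bandit algorithm runs in polynomial time under the same conditions as CO$_2$-FTRL, while the full-bandit algorithm enumerates the actions. We therefore also prove (1) and (2), with smaller bounds, for CO$_2$-FTRL and Exp3-Tensor themselves, with polynomially many samples. For this it suffices to compare MGR with its own mean.

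Among later analyses, Li et al. (2026) keep MGR and forced exploration in the semi-bandit problem and add guarantees for stochastic losses. Dai et al. (2023) remove the eigenvalue dependence for linear losses by combining MGR, bonuses and a magnitude-reduced estimator. Their result already gives our full-bandit rate up to logarithmic factors, also by enumerating the actions. Liu et al. (2023) and Van Erven et al. (2025) do without simulated contexts, but their bounds grow at least linearly in the feature dimension, which here is $Kd$.

Our ingredients have several precedents. Adding the query point to the Gram matrix is due to Vovk (2001) and Azoury and Warmuth (2001), and the use of exchangeability to bound its leverage follows Forster and Warmuth (2002). Underestimating losses in place of exploring appears in Kocák et al. (2014) and Neu and Bartók (2016). Luo et al. (2021) and Neu et al. (2024) subtract leverage-like bonuses from MGR estimates. The context-by-context analysis is that of Neu and Olkhovskaya (2020), and the online learning step is the usual entropic one (Koolen et al., 2010; Audibert et al., 2014). To our knowledge, the estimator of Lemma 1 and its exact bias formula are new to bandit problems.

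Section 2 contains the estimator and the regret decomposition. Sections 3 and 4 apply them to the two feedback models, and Section 5 treats the original algorithms.

## 2 PRELIMINARIES

Let $K,T\ge2$ and $1\le m\le K$. The action set $\mathcal A\subseteq\{0,1\}^K$ spans $\mathbb R^K$, and each action has at most $m$ ones. Contexts come from a distribution $\mathcal D$ with support $\mathcal X\subseteq\mathbb R^d$, from which the learner can sample. Round $t=1,\dots,T$ proceeds as follows.

1. The adversary, knowing the past, chooses $\Theta_t\in\mathbb R^{d\times K}$ with $\|\Theta_t^\top x\|_\infty\le1$ for all $x\in\mathcal X$.
2. The learner sees a fresh context $X_t\sim\mathcal D$, plays $A_t\in\mathcal A$ and suffers the loss $X_t^\top\Theta_tA_t$.
3. With full-bandit feedback it sees this loss. With semi-bandit feedback it sees $(A_t)_k(\Theta_t^\top X_t)_k$ for every $k$.

The regret is
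$$\mathcal R_T=\sup_{\pi^*:\mathcal X\to\mathcal A}\ \mathbb E\sum_{t=1}^TX_t^\top\Theta_t\big(A_t-\pi^*(X_t)\big).$$
All these assumptions are made by Zierahn et al. (2023). We use their further assumptions $\|x\|\le\sigma$ and $\Sigma\succ0$ only for the original algorithms.

**Additional notation.** We write $\mathbb E_t$ for expectation given $\Theta_t$ and everything before round $t$. The pseudoinverse of $G$ is $G^+$, and $\otimes$ is the Kronecker product. Squares, absolute values and inequalities of vectors are coordinatewise. We set $\Lambda=m\ln(eK/m)$, so that $m\le\Lambda\le K$.

**The estimator.** Let $\mathcal Z\subseteq\mathbb R^D$ and $\theta\in\mathbb R^D$ satisfy $|z^\top\theta|\le1$ on $\mathcal Z$. We observe a random point $Z\in\mathcal Z$ and its loss $Y=Z^\top\theta$, and we want to estimate $z^\top\theta$ for every $z\in\mathcal Z$.

Fix an integer $N\ge2$ and put $n=N-1$. Let $Z_1=Z$, and let $Z_2,\dots,Z_n$ be independent copies of $Z$, whose losses are not observed. Define
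$$g(z)=z^\top\Big(zz^\top+\sum_{i=1}^nZ_iZ_i^\top\Big)^{+}\big(nYZ_1-z\big).\tag{3}$$

**Lemma 1.** *There is a deterministic function $h\ge0$ such that, for all $z\in\mathcal Z$,*

- (a) $|g(z)|\le N$;
- (b) $0\le z^\top\theta-\mathbb E[g(z)]\le2h(z)$;
- (c) $\mathbb E[g(z)^2]\le Nh(z)$;
- (d) $\mathbb E[h(Z)]\le D/N$.

*Proof.* Let $W$ have rows $z,Z_1,\dots,Z_n$, indexed from $0$ to $n$. Let $H=W(W^\top W)^+W^\top$ be the orthogonal projection onto its column space. Then
$$g(z)=nH_{01}Y-H_{00}.$$
Put $h(z)=\mathbb E[H_{00}]\ge0$. The entries of an orthogonal projection lie in $[-1,1]$, which gives (a).

Row $0$ of the identity $HW\theta=W\theta$ reads
$$z^\top\theta=H_{00}\,z^\top\theta+\sum_{i=1}^nH_{0i}\,Z_i^\top\theta .$$
By exchangeability, the $n$ terms of the sum have the same mean. Hence $z^\top\theta-\mathbb E[g(z)]=h(z)(1+z^\top\theta)$, which gives (b).

By Cauchy–Schwarz, exchangeability and $H^2=H$,
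$$\mathbb E[g(z)^2]\le N\,\mathbb E\big[nH_{01}^2+H_{00}^2\big]=N\,\mathbb E\sum_{i=0}^nH_{0i}^2=Nh(z).$$

Finally, if $z$ is itself an independent copy of $Z$, then all $N$ rows are exchangeable. So $\mathbb E[h(Z)]=\mathbb E[\operatorname{tr}H]/N\le D/N$. □

**Regret decomposition.** To treat both feedback models at once, we encode each action $a$ by a vector $v(a)$ and the losses by a vector $\ell_t(x)$:

| Feedback | $v(a)$ | $\ell_t(x)$ | $r$ | $c$ |
|---|---|---|---|---|
| semi-bandit | $a\in\mathbb R^K$ | $\Theta_t^\top x$ | $m$ | $1$ |
| full-bandit | the basis vector $\boldsymbol e_a\in\mathbb R^{\mathcal A}$ | $(x^\top\Theta_ta/m)_{a\in\mathcal A}$ | $1$ | $m$ |

In both cases $x^\top\Theta_ta=c\langle v(a),\ell_t(x)\rangle$, with $\|\ell_t(x)\|_\infty\le1$, $\|v(a)\|_1\le r$ and $cr=m$.

Let $\mathcal P$ be the convex hull of $v(\mathcal A)$, and let $\psi(p)=\sum_j(p_j\ln p_j-p_j)$. Given estimates $\widehat\ell_s$ from earlier rounds, Follow The Regularized Leader computes
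$$p_t(x)=\operatorname*{arg\,min}_{p\in\mathcal P}\Big\{N\psi(p)+\sum_{s<t}\langle p,\widehat\ell_s(x)\rangle\Big\}.\tag{4}$$
With probability $1-\gamma$, the policy $\pi_t(\cdot|x)$ draws an action whose encoding has mean $p_t(x)$. Otherwise it draws from a fixed distribution $\mu$ on $\mathcal A$. We write $q_t(x)$ for the mean of $v(A)$ under $\pi_t(\cdot|x)$.

The next lemma turns the four properties of Lemma 1 into a regret bound. The parameter $\gamma$ and the error $\xi_t$ are both zero until Section 5.

**Lemma 2.** *Let $\gamma\in[0,1)$ and $\widehat\ell_t=g_t+\xi_t$. Suppose there are vector-valued functions $h_t\ge0$, determined by $\Theta_t$ and the past, such that for all $t$ and $x\in\mathcal X$,*

- (a) $|g_t(x)|\le N$;
- (b) $-\gamma\le\ell_t(x)-\mathbb E_t[g_t(x)]\le2h_t(x)+\gamma$;
- (c) $\mathbb E_t[g_t(x)^2]\le Nh_t(x)$;
- (d) $\int\langle q_t,h_t\rangle\,d\mathcal D\le B/N$;
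- (e) $\mathbb E_t\|\xi_t(x)\|_\infty\le\gamma$.

*Then playing $A_t\sim\pi_t(\cdot|X_t)$ gives*
$$\mathcal R_T\le c\Big(N\Lambda+\frac{3BT}{N}\Big)+6\gamma mT.$$

The proof runs the usual potential argument at a fixed context and then averages over $\mathcal D$. It is given in full in Appendix A.

## 3 SEMI-BANDIT SETTING

The $k$-th entry of the feedback is the inner product of $(A_t)_kX_t$ with the $k$-th column of $\Theta_t$. We can therefore use the estimator (3) once for each item.

**Algorithm 1.** Use the semi-bandit encoding with $\gamma=0$. In round $t$:

1. Observe $X_t$ and play $A_t\sim\pi_t(\cdot|X_t)$.
2. Simulate $N-2$ independent pairs $(X,A)$ with $X\sim\mathcal D$ and $A\sim\pi_t(\cdot|X)$.
3. For each $k$, build $g_{t,k}$ by (3) from $Z=(A_t)_kX_t$, the $k$-th feedback entry $Y$, and the simulated vectors $(A)_kX$. Set $\widehat\ell_t(x)_k=g_{t,k}(x)$.

**Theorem 3.** *With $N=\lceil2\sqrt{KdT/\Lambda}\rceil$, Algorithm 1 satisfies*
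$$\mathcal R_T\le5\sqrt{mKdT\ln(eK/m)}.$$

*Proof.* Under $\mathbb E_t$, apply Lemma 1 with $D=d$, $\mathcal Z=\mathcal X\cup\{0\}$ and $\theta$ the $k$-th column of $\Theta_t$. Call the resulting function $h_{t,k}$, and put $h_t=(h_{t,k})_k$. Conditions (a)–(c) of Lemma 2 hold, and (e) holds with $\xi_t=0$. For (d),
$$\int\langle q_t,h_t\rangle\,d\mathcal D=\sum_k\mathbb E_t\big[(A_t)_k\,h_{t,k}(X_t)\big]\le\sum_k\mathbb E_t\big[h_{t,k}\big((A_t)_kX_t\big)\big]\le\frac{Kd}N.\tag{5}$$
Thus $\mathcal R_T\le N\Lambda+3KdT/N$. Since $\Lambda\le K$, we have $2\sqrt{KdT/\Lambda}\le N\le3\sqrt{KdT/\Lambda}$. The bound is therefore at most $5\sqrt{KdT\Lambda}$. □

**Computational efficiency.** Each round stores $K$ Gram matrices and $K$ vectors, and evaluates the policy at $N-1=O(\sqrt{KdT/m})$ contexts. An evaluation takes $O(tKd^3)$ operations to sum the estimates. It then solves (4) and samples an action with the resulting mean, exactly as CO$_2$-FTRL does. So the running time is polynomial whenever these two steps are.

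## 4 FULL-BANDIT SETTING

Let $\theta_t\in\mathbb R^{Kd}$ list the entries of $\Theta_t/m$ row by row. Then $\ell_t(x)_a=(x\otimes a)^\top\theta_t$, so one use of (3) estimates the losses of all actions.

**Algorithm 2.** Use the full-bandit encoding with $\gamma=0$, so that (4) becomes
$$\pi_t(a|x)\propto\exp\Big(-\frac1N\sum_{s<t}\widehat\ell_s(x)_a\Big).$$
Carry out Steps 1 and 2 of Algorithm 1. Build $g$ by (3) from $Z=X_t\otimes A_t$, $Y=X_t^\top\Theta_tA_t/m$ and the simulated vectors $X\otimes A$. Set $\widehat\ell_t(x)_a=g(x\otimes a)$.

**Theorem 4.** *With $N=\lceil2\sqrt{KdT/\Lambda}\rceil$, Algorithm 2 satisfies*
$$\mathcal R_T\le5m^{3/2}\sqrt{KdT\ln(eK/m)}.$$

*Proof.* Under $\mathbb E_t$, apply Lemma 1 with $D=Kd$, $\theta=\theta_t$ and $\mathcal Z=\{x\otimes a:x\in\mathcal X,\ a\in\mathcal A\}$. Put $h_t(x)_a=h(x\otimes a)$ and $\xi_t=0$. Conditions (a)–(c) and (e) of Lemma 2 hold, and
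$$\int\langle q_t,h_t\rangle\,d\mathcal D=\mathbb E_t\big[h(X_t\otimes A_t)\big]\le\frac{Kd}N.\tag{6}$$
As before, $\mathcal R_T\le m(N\Lambda+3KdT/N)\le5m\sqrt{KdT\Lambda}$. □

**Computational efficiency.** The estimates are not linear in $a$, so a direct implementation takes time polynomial in $|\mathcal A|$. Fast samplers for structured action sets (Cesa-Bianchi and Lugosi, 2012) need linear estimates, which the next section provides.

## 5 THE ORIGINAL ALGORITHMS

CO$_2$-FTRL and Exp3-Tensor use the update (4), with learning rate $\eta=1/(cN)$ in the notation of Zierahn et al. (2023). They differ from Algorithms 1 and 2 in two ways.

First, they take $\gamma>0$. In CO$_2$-FTRL, $\mu$ is uniform on at most $K$ actions that together cover all items. In Exp3-Tensor, $\mu$ is an optimal design: the matrix $V=\sum_a\mu_aaa^\top$ is invertible and $a^\top V^{-1}a\le K$ for all $a\in\mathcal A$. Every finite set spanning $\mathbb R^K$ has such a design (Kiefer and Wolfowitz, 1960).

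Second, they replace (3) by the MGR estimate $z^\top\widehat QZY$, where
$$\widehat Q=\beta\sum_{k=0}^MC_k,\qquad C_k=(I-\beta Z_1Z_1^\top)\cdots(I-\beta Z_kZ_k^\top),\qquad C_0=I.$$
Here $Z_1,\dots,Z_M$ are all simulated copies of $Z$, independent of it. The choices of $z$, $Z$ and $Y$ are those of Sections 3 and 4. In particular, the tensor sampled by Exp3-Tensor is the map $\Theta\mapsto XX^\top\Theta AA^\top$, whose matrix is $(X\otimes A)(X\otimes A)^\top$.

Let $P=\mathbb E[ZZ^\top]$. The mean $Q=\mathbb E[\widehat Q]$ lies between $0$ and $P^{-1}$, so the estimate built from $Q$ obeys the usual least-squares bounds. For small $\beta$, the difference $\widehat Q-Q$ is small enough to be treated as the error $\xi_t$ in Lemma 2. The calculation is in Appendix B.

**Lemma 5.** *Let $\mathcal Z,\theta,Z,Y$ be as in Section 2. Suppose that $P$ is invertible, and that $\|z\|\le\rho$ and $z^\top P^{-1}z\le N$ on $\mathcal Z$. Take $\beta=\rho^{-2}N^{-5}$ and $M=N^8$, and put*
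$$g(z)=z^\top QZY,\qquad\xi(z)=z^\top(\widehat Q-Q)ZY,\qquad h(z)=z^\top P^{-1}z/N.$$
*Then properties (a), (c) and (d) of Lemma 1 hold, and*
$$\big|z^\top\theta-\mathbb E[g(z)]\big|\le\frac{\rho\|\theta\|}N,\qquad\mathbb E\sup_{z\in\mathcal Z}\xi(z)^2\le\frac D{N^2}.$$

**Theorem 6.** *With the tuning given in the proof,*
$$\mathcal R_T\le7m\sqrt{K\kappa T\ln(eK/m)}\quad\text{for CO}_2\text{-FTRL},$$
$$\mathcal R_T\le7m^{3/2}\sqrt{K\kappa T\ln(eK/m)}\quad\text{for Exp3-Tensor}.$$
*In particular, these algorithms satisfy (1) and (2).*

*Proof.* Set $N=\lceil3\sqrt{rK\kappa T/\Lambda}\rceil$ and $\gamma=K\kappa/N$. Since $N\le4\sqrt{rK\kappa T/\Lambda}$, it suffices to prove
$$\mathcal R_T\le c\big(N\Lambda+9rK\kappa T/N\big).\tag{7}$$
If $\gamma\ge1$, any tuning satisfies (7), because $\mathcal R_T\le2mT$. Otherwise choose $\beta$ and $M$ as in Lemma 5, with the following values of $\rho$.

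- For CO$_2$-FTRL, take $\rho=\sigma$. Exploration gives $P\succeq(\gamma/K)\Sigma$ for each item.
- For Exp3-Tensor, take $\rho=\sigma\sqrt m$. Exploration gives $P\succeq\gamma\,\Sigma\otimes V$.

We have $x^\top\Sigma^{-1}x\le\kappa$ and $a^\top V^{-1}a\le K$. In both cases, then, $z^\top P^{-1}z\le K\kappa/\gamma=N$, and Lemma 5 applies. It gives conditions (a) and (c) of Lemma 2, and (d) with $B=Kd$ follows as in (5) and (6).

Each column $w$ of $\Theta_t$ satisfies $\lambda_{\min}(\Sigma)\|w\|^2\le w^\top\Sigma w\le1$. Hence $\rho\|\theta\|\le\sqrt{K\kappa}$ in both cases, and the bias is at most $\sqrt{K\kappa}/N\le\gamma$. This is (b).

Finally, $\mathbb E_t\|\xi_t(x)\|_\infty^2\le Kd/N^2\le\gamma^2$, where for CO$_2$-FTRL we sum over the $K$ items. This gives (e). Lemma 2 and $d\le\kappa$ now yield (7). □

**Computational efficiency.** The number of samples per round is $M=O((K\kappa T)^4)$, so both algorithms remain polynomial under the conditions given by Zierahn et al. (2023). This $M$ is much larger than theirs. Appendix C, which the theorems above do not use, reduces it to $O(\sqrt{K\kappa T\ln T})$ while keeping (1) and (2). For Exp3-Tensor, that reduction uses a linear change of action coordinates.

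## 6 DISCUSSION

For a class of algorithms that they call orthogonal, Zierahn et al. (2023) state lower bounds of order $\sqrt{mKdT}$ and $m^{3/2}\sqrt{KdT}$, up to logarithms. They ask whether the additional factor $\sqrt m$ in their upper bounds is necessary. Theorems 3 and 4 show that it is not.

Theorem 6 also avoids a faulty step in the original proof of (2). That proof uses the inequality $\lambda_{\min}(V)\ge K/m$ from their Theorem 40, which cannot hold for $m<K$ because $\operatorname{tr}V\le m$. We need no lower bound on $\lambda_{\min}(V)$.

We do not know whether the bound of Theorem 4, which is free of $\kappa$, can be attained in polynomial time using only a sampler for exponential weights with linear scores.

## A DETAILS OF SECTION 2 (PRELIMINARIES)

*Proof of Lemma 2.* We first check that $\psi$ varies by at most $\Lambda$ on $\mathcal P$. The concave function $y-y\ln y$ lies below its tangent $m/K+y\ln(K/m)$. Summing over coordinates gives $0\le-\psi\le\Lambda$ in the semi-bandit encoding. In the full-bandit encoding $\mathcal P$ is a simplex, and the variation is $\ln|\mathcal A|\le\ln\sum_{i\le m}\binom Ki\le\Lambda$.

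Fix a comparator $\pi^*$ and a context $x$, which we drop from the notation. Put $u=v(\pi^*(x))$, and let $F_t$ be the objective in (4). The set $\mathcal P$ contains a strictly positive point and $y\ln y$ has slope $-\infty$ at zero, so $p_t$ is strictly positive. First-order optimality of $p_t$ gives, for every $p\in\mathcal P$,
$$\begin{aligned}
F_{t+1}(p)-F_t(p_t)&\ge\langle p,\xi_t\rangle+\sum_j\Big[p_jg_{t,j}+N\Big(p_j\ln\frac{p_j}{p_{t,j}}-p_j+p_{t,j}\Big)\Big]\\
&\ge-r\|\xi_t\|_\infty+N\sum_jp_{t,j}\big(1-e^{-g_{t,j}/N}\big)\\
&\ge-r\|\xi_t\|_\infty+\langle p_t,g_t\rangle-\langle p_t,g_t^2\rangle/N.
\end{aligned}$$
The second line minimizes each bracket over $p_j\ge0$, with the minimum at $p_{t,j}e^{-g_{t,j}/N}$. The third uses (a) and $1-e^{-y}\ge y-y^2$ for $|y|\le1$.

Take $p=p_{t+1}$, sum over $t$, and use $F_{T+1}(p_{T+1})\le F_{T+1}(u)$. This gives
$$\sum_t\langle p_t-u,g_t\rangle\le N\Lambda+\frac1N\sum_t\langle p_t,g_t^2\rangle+2r\sum_t\|\xi_t\|_\infty.$$
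The vector $p_t$ is determined by the past, and $p_t,u\ge0$. Taking expectations and using (b), (c) and (e), we get
$$\mathbb E\sum_t\langle p_t-u,\ell_t\rangle\le N\Lambda+3\,\mathbb E\sum_t\langle p_t,h_t\rangle+4r\gamma T.$$
By the definition of the policy, $\langle q_t-u,\ell_t\rangle\le(1-\gamma)\langle p_t-u,\ell_t\rangle+2r\gamma$ and $(1-\gamma)p_t\le q_t$. Therefore
$$\mathbb E\sum_t\langle q_t-u,\ell_t\rangle\le N\Lambda+3\,\mathbb E\sum_t\langle q_t,h_t\rangle+6r\gamma T.$$
Integrate over $x\sim\mathcal D$ and multiply by $c$. Since $X_t$ is independent of $\Theta_t$ and the past, the left side becomes the regret against $\pi^*$. Condition (d) and $cr=m$ give the claimed bound on the right side. □

## B DETAILS OF SECTION 5 (THE ORIGINAL ALGORITHMS)

*Proof of Lemma 5.* For any $\beta\le\rho^{-2}$ we have $\|C_k\|_{\mathrm{op}}\le1$ and $0\prec\beta P\preceq I$. Put
$$Q_i=\beta\sum_{k=0}^i(I-\beta P)^k=P^{-1}\big(I-(I-\beta P)^{i+1}\big).$$
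Then $Q=Q_M$, $0\preceq Q_i\preceq P^{-1}$ and $Q_iPQ_i\preceq P^{-1}$.

Property (a) follows from Cauchy–Schwarz for the form $Q$. Property (c) holds because $\mathbb E[g(z)^2]\le z^\top QPQz\le z^\top P^{-1}z$. Property (d) holds because $\mathbb E[Z^\top P^{-1}Z]=D$.

The bias is
$$z^\top\theta-\mathbb E[g(z)]=z^\top(I-\beta P)^{M+1}\theta.\tag{8}$$
Like Neu et al. (2024), we bound it without a lower bound on the eigenvalues. Every eigenvalue $\lambda$ of $P$ satisfies $\lambda(1-\beta\lambda)^{2M+2}\le\lambda e^{-\beta\lambda M}\le1/(\beta M)$. So (8) has absolute value at most
$$\|P^{-1/2}z\|\cdot\big\|P^{1/2}(I-\beta P)^{M+1}\theta\big\|\le\|\theta\|\sqrt{\frac N{\beta M}}=\frac{\rho\|\theta\|}N.$$

For the error, reveal $Z_1,\dots,Z_M$ one at a time. Since $\mathbb E[\widehat Q\mid Z_1,\dots,Z_j]=\beta\sum_{k<j}C_k+C_jQ_{M-j}$, we have the martingale expansion
$$\widehat Q-Q=\beta\sum_{j=1}^MC_{j-1}(P-Z_jZ_j^\top)Q_{M-j}.$$
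Martingale increments are orthogonal, and centering does not increase a second moment. Hence, for any fixed matrix $L$,
$$\begin{aligned}
\mathbb E\|L(\widehat Q-Q)Z\|^2&\le\beta^2\sum_{j=1}^M\mathbb E\big[\|LC_{j-1}Z_j\|^2\,(Z_j^\top Q_{M-j}Z)^2\big]\\
&\le\beta^2\sum_{j=1}^M\mathbb E\big[\|LC_{j-1}Z_j\|^2\,Z_j^\top P^{-1}Z_j\big],
\end{aligned}\tag{9}$$
where the last step averages over $Z$. Taking $L=I$ gives $\mathbb E\sup_z\xi(z)^2\le\rho^4\beta^2MD=D/N^2$. □

## C USING FEWER SAMPLES

**Proposition 7.** *Let $T\ge4$. CO$_2$-FTRL can be tuned with $M=O(\sqrt{K\kappa T\ln T})$ so that its regret is at most $2\sqrt{\ln T}$ times the bound in Theorem 6. The same holds for Exp3-Tensor when it uses the features $x\otimes V^{-1/2}a$.*

*Proof.* Take $\rho=\sigma$ for CO$_2$-FTRL and $\rho=\sigma\sqrt K$ for Exp3-Tensor. Set
$$N=\Big\lceil\sqrt{rK\kappa T\ln(T)/\Lambda}\Big\rceil,\qquad\gamma=\frac{K\kappa\ln T}N,\qquad\beta=\rho^{-2},\qquad M=N-1.$$
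As before, we may assume $\gamma<1$. This time let $g(z)=z^\top\widehat QZY$ be the whole estimate, and put $\xi=0$ and $h(z)=\mathbb E[g(z)^2]/N$. Conditions (c) and (e) of Lemma 2 are immediate, and (a) follows from $\|\widehat Q\|_{\mathrm{op}}\le\beta N$.

For the new full-bandit features, $P\succeq\gamma\,\Sigma\otimes I$. Also $\theta^\top(\Sigma\otimes I)\theta\le1$, since this is the mean of $(z^\top\theta)^2$ under $\mathcal D\times\mu$. For both algorithms we thus have $\beta\lambda_{\min}(P)\ge\gamma/(K\kappa)$ and $\rho\|\theta\|\le\sqrt{K\kappa}$. By (8), the absolute bias is at most $\sqrt{K\kappa}/T$. This is at most $\gamma$, because $N\le2\sqrt{K\kappa T\ln T}$ and $T\ln T\ge4$. So (b) holds.

For (d), the inequality $(I-\beta Z_jZ_j^\top)^2\preceq I-\beta Z_jZ_j^\top$ gives
$$\beta\,\mathbb E[C_{j-1}PC_{j-1}^\top]\preceq\mathbb E[C_{j-1}C_{j-1}^\top-C_jC_j^\top].$$
Reversing the order of the samples shows that $C_{j-1}^\top$ has the same law as $C_{j-1}$. Summing over $j$ therefore gives $\beta\sum_j\mathbb E[C_{j-1}^\top PC_{j-1}]\preceq I$. Now use (9) with $L=P^{1/2}$, noting that $Z_j$ is independent of $C_{j-1}$:
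$$N\,\mathbb E[h(Z)]\le\mathbb E\|P^{1/2}\widehat QZ\|^2\le\operatorname{tr}(PQPQ)+\beta\,\mathbb E\big[\|Z\|^2Z^\top P^{-1}Z\big]\le2D.$$
By (5) and (6), condition (d) holds with $B=2Kd$. Lemma 2 then gives
$$\mathcal R_T\le c\Big(N\Lambda+\frac{12\,rK\kappa T\ln T}N\Big)\le14c\sqrt{rK\kappa T\Lambda\ln T}.\qquad\square$$
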